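\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\BE}{\mathsf{BE}}
\newcommand{\RCD}{\mathsf{RCD}}
\newcommand{\Ric}{\mathrm{Ric}}
\newcommand{\Scal}{\mathcal S}
\newcommand{\Rcal}{\mathcal R}
\newcommand{\m}{\mathfrak m}
\newcommand{\dm}{\,d\mathfrak m}
\newcommand{\di}{\mathsf d}
\newcommand{\II}{\mathrm{II}}
\newcommand{\A}{\mathsf A}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\title{Universality of the Bakry--\'Emery phase transition\\ for Dyson spaces with uniformly Euclidean metrics}
\author{Claude}
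\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Suzuki and Tashiro showed that Euclidean $\R^n$ with the weight $\prod_{i<j}|x_i-x_j|^\beta$, $\beta>0$, satisfies a Bakry--\'Emery gradient estimate exactly when $\beta\ge1$. We replace the metric and the weight by arbitrary uniformly equivalent ones that are smooth off the collision set, and prove:
\begin{itemize}
\item for $\beta\ge1$, $\BE(K,N)$ is equivalent to $\Ric_N\ge K$ off the collision set;
\item for $0<\beta<1$, the labelled semigroup never satisfies $\BE(K,\infty)$.
\end{itemize}
The main case is $\beta=1$. There the collision set has weighted codimension exactly two, at which Ricci bounds do not extend in general. Explicit examples with the original Dyson measure mark the limits of the result. At $\beta=1$, uniform equivalence cannot be relaxed to a distortion by an arbitrarily small power of the weight. For $0<\beta<1$, a H\"older continuous, uniformly small change of the metric keeps $\Ric_N\ge0$ and destroys the gradient estimate even for unlabelled particles.
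\end{abstract}

\noindent{\small\textit{Keywords---} Dyson Brownian motion, Bakry--\'Emery gradient estimate, $L^\infty$ metrics, removable singularities}

\section{Introduction}
Let $(M^n,g)$ be a Riemannian manifold with a smooth measure $\m=e^{-V}\mathrm{vol}_g$. Put $L=\Delta_g-\langle\nabla V,\nabla\,\cdot\,\rangle$ and $T_t=e^{tL}$. If $M$ is complete, the theory of Bakry and \'Emery \cite{BE85,BGL14} identifies two conditions, for $K\in\R$ and $N\in(n,\infty]$:
\begin{itemize}
\item the tensor bound
\[\Ric_N:=\Ric+\nabla^2V-\frac{dV\otimes dV}{N-n}\ge Kg;\]
\item the gradient estimate, for all $t>0$ and all $u$ in the Sobolev space,
\[|\nabla T_tu|^2+\frac{1-e^{-2Kt}}{NK}(LT_tu)^2\le e^{-2Kt}T_t|\nabla u|^2. \tag*{$\BE(K,N)$}\]
\end{itemize}
The fraction means $2t/N$ if $K=0$, and $0$ if $N=\infty$.

Suzuki and Tashiro \cite{ST25} examined this equivalence for a degenerate weight. For $n\ge2$, write
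\[P(x)=\prod_{i<j}|x_i-x_j|,\quad \Scal=\{P=0\},\quad \Rcal=\R^n\setminus\Scal,\quad D=\frac{n(n-1)}2,\]
and let $g_0$ be the Euclidean metric. The Dyson space $(\R^n,g_0,P^\beta dx)$ has $\Ric_{N_\beta}\ge0$ on $\Rcal$ for every $\beta>0$, where $N_\beta=n+\beta D$. They proved that it satisfies $\BE(0,N_\beta)$ for $\beta\ge1$, and no $\BE(K,\infty)$ for $\beta<1$. The first proof uses the convexity of the Weyl chambers, and the second uses an explicit harmonic function. Both tools are lost when the metric is perturbed. We ask how much of the conclusion remains.

A \emph{rough Dyson space} with parameter $\beta>0$ consists of a smooth metric $g$ and a smooth weight $w=e^{-V}$ on $\Rcal$ such that, for some $C_0\ge1$,
\begin{equation}\label{rough}
C_0^{-1}g_0\le g\le C_0g_0,\qquad C_0^{-1}P^\beta\le w\le C_0P^\beta .
\end{equation}
We put $\m=w\,\mathrm{vol}_g$. The constant $C_0$ may be large, and neither $g$ nor $w/P^\beta$ needs to have a limit at any point of $\Scal$. For an open set $O\subset\Rcal$, let $W^{1,2}(O)$ be the space of functions in $L^2(O,\m)$ whose weak gradient on $O$ is in $L^2(O,\m)$. The form $\int|\nabla u|^2\dm$ defines two Markov semigroups. The \emph{labelled} one has as form domain the closure $H^{1,2}$ of $C_c^\infty(\R^n)$ in $W^{1,2}(\Rcal)$. The \emph{unlabelled} one has form domain $W^{1,2}(X)$, where $X=\{x_1<\dots<x_n\}$.

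\begin{theorem}\label{main}
Let $K\in\R$ and $N\in(n,\infty]$. On every rough Dyson space the following hold.
\begin{itemize}
\item If $\beta\ge1$, the labelled semigroup satisfies $\BE(K,N)$ if and only if $\Ric_N\ge K$ on $\Rcal$. In that case the unlabelled semigroup satisfies $\BE(K,N)$ too.
\item If $0<\beta<1$, the labelled semigroup does not satisfy $\BE(K,\infty)$.
\end{itemize}
\end{theorem}

The next theorem shows where the first assertion stops. Let $c=n^{-1/2}\sum_ix_i$, and let $z$ be the orthogonal projection of $x$ to $\{c=0\}$. Then $g_0=|dz|^2+dc^2$, and $P$ depends only on $z$.

\begin{theorem}\label{example}
Let $0<\beta\le1$ and $0<\delta\le\beta/(2+2\beta D)$. Equip $\Rcal$ with the Dyson measure $\m=P^\beta dx$ and the permutation invariant metric
\[g_\delta=|dz|^2+e^{2\phi}dc^2,\qquad
\phi=\begin{cases}\delta\,\dfrac{P^{1-\beta}}{1+P^{1-\beta}}&0<\beta<1,\\[2mm] \delta\log P&\beta=1.\end{cases}\]
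Then $\Ric_{N_\beta}\ge0$ on $\Rcal$, but neither the labelled nor the unlabelled semigroup satisfies $\BE(K,\infty)$ for any $K\in\R$. Moreover:
\begin{itemize}
\item for $\beta<1$, this is a rough Dyson space, $g_0\le g_\delta\le e^{2\delta}g_0$, and $g_\delta$ is locally $(1-\beta)$-H\"older continuous on $\R^n$;
\item for $\beta=1$, the set $\Scal$ has zero $(1,2)$-capacity.
\end{itemize}
\end{theorem}

\paragraph{Idea of the proof.}
The task for $\beta\ge1$ is to bound the gradient of a resolvent. We modify the resolvent equation where $v=|\nabla u|$ is large, so that it becomes an equation of prescribed weighted mean curvature for the level sets of $u$. We then prove that the modification is never active. The Bochner formula for the modified equation has a cut-off error involving only $\log v$. For $\beta>1$ this error vanishes for reasons of volume.

For $\beta=1$ the error is at first only bounded. This still gives an $L^2$ bound for the second fundamental form of the level sets. Their weighted and unweighted mean curvatures are therefore both controlled, and so is the difference, which is the normal derivative of $V$. Thus \emph{the weight is almost constant along the gradient lines of $u$}. Since the weight is locally comparable to the distance from a wall, it can serve as a cut-off function at almost no cost. An iteration over scales then shows that $\log v$ is, on average, of smaller order than the logarithm of that distance. This makes the error vanish.

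Several ingredients are classical. Truncating an equation and showing afterwards that the truncation is inactive is a device from subsonic flow \cite{Shi52}. The logarithmic test functions come from minimal surface theory \cite{BDM69,FS80}, as does the elliptic regularisation \cite{Tem71}. The passage from bounded gradients to $\BE(K,N)$ follows Honda \cite{Hon18}. The function $P^{1-\beta}$ in Theorem~\ref{example} is the absolute value of the harmonic function of \cite{ST25}, used here to build a metric.

\paragraph{The viewpoint of statistical physics.}
The matrix $g^{-1}$ is a mobility that depends on the configuration. By Theorem~\ref{main}, the critical inverse temperature is the same for all uniformly elliptic mobilities that are smooth and obey a Ricci bound between collisions. In Theorem~\ref{example} the equilibrium measure and the dynamics of the relative positions are those of the Dyson model. Only the diffusivity of the centre of mass is changed. For infinitely many particles, $\beta=1$ is known to be the threshold for collisions \cite{AsSu26}.

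\paragraph{Size of the singular set vs vanishing of the weight.}
It is suggested in \cite{ST25} that zero $(1,2)$-capacity is the relevant smallness condition on $\Scal$. The general criteria under this condition \cite{Hon18,HS25} also require a Lipschitz estimate for eigenfunctions or harmonic functions, and proving such an estimate is the main difficulty. Antonelli and Sz\'ekelyhidi \cite{AnSz26} extend Ricci bounds across sufficiently small singular sets of metrics that are bi-Lipschitz to smooth ones. Singular K\"ahler spaces are treated in \cite{GSS26}. At a wall where the weight vanishes, gradient bounds follow from Schauder theory if the coefficients are H\"older continuous \cite{TTV24}, which \eqref{rough} does not provide.

Our argument for $\beta>1$ uses only the size of $\Scal$. No such argument can reach $\beta=1$. In that case the $r$-neighbourhood of a wall has measure of order $r^2$. The same is true at the vertex of a flat two-dimensional cone of angle greater than $2\pi$, where $\BE(K,\infty)$ fails. Theorem~\ref{example} shows that it can also fail at $\beta=1$ when both the measure and the distance to $\Scal$ are exactly those of the Dyson space.

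\paragraph{Relation to $\RCD$ theory.}
On a compact manifold with boundary and smooth positive weight, $\BE(K,N)$ for the Neumann semigroup requires a convex boundary \cite{Wan14}. Theorem~\ref{main} has no convexity hypothesis. For $\beta\ge1$, the interior Ricci bound alone makes each completed chamber an $\RCD^*(K,N)$ space. The same holds on bounded Lipschitz domains; see Remarks~\ref{rcd} and~\ref{lip}.

\paragraph{Comparison with the unlabelled Dyson Brownian motion.}
For the Euclidean metric, the unlabelled dynamics satisfies $\BE(0,\infty)$ for every $\beta>0$ \cite{Suz23,ST25}, so it has no phase transition. Our theorems show that its stability has one. For unlabelled semigroups, $\Ric_{N_\beta}\ge0$ implies $\BE(0,N_\beta)$ on all rough Dyson spaces with parameter $\beta$ if and only if $\beta\ge1$.

\section{\texorpdfstring{$\Ric_N\ge K$ implies $\BE(K,N)$ when $\beta\ge1$}{The Ricci bound implies BE when beta is at least 1}}\label{positive}

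In this section we fix a rough Dyson space with $\beta\ge1$. Gradients and norms refer to $g$, and $\dv_\m Z=\dv_gZ-\langle Z,\nabla V\rangle$. Measures on $\Rcal$ are extended by zero to $\Scal$.

\subsection{Cut-off functions}
Let $\Scal_2$ be the set of points that lie on at least two hyperplanes $\{x_i=x_j\}$. Let $\di$ and $\di_2$ be the Euclidean distances to $\Scal$ and $\Scal_2$, with $\di_2=\infty$ if $n=2$. On the Euclidean ball $B_R$ we have $P\le C_R\di\le C_R\di_2$. Hence, for any $\beta>0$ and $r<1$,
\begin{equation}\label{tube}
\m(B_R\cap\{\di<r\})\le C_Rr^{1+\beta},\qquad \m(B_R\cap\{\di_2<r\})\le C_Rr^{2+\beta}.
\end{equation}
For $R\ge1$ and integers $J\ge1$, put
\[\xi_R=\min\{1,(2-|x|/R)_+\},\qquad \eta_J=\min\{1,(2+J^{-1}\log\di)_+\}.\]
Then $|\nabla\eta_J|\le C/(J\di)$, and the gradient is supported in $\{e^{-2J}\le\di\le e^{-J}\}$. So for compact $Q\subset\R^n$ and measurable $q\ge0$,
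\begin{equation}\label{logcut}
\int_Qq|\nabla\eta_J|^2\dm\le\frac C{J^2}\sum_{j=J}^{2J-1}e^{2j}\int_{Q\cap\{\di<e^{-j}\}}q\dm .
\end{equation}
In particular $\int_Q|\nabla\eta_J|^2\dm=O(1/J)$. This recovers the vanishing of the capacity proved in \cite{ST25}.

Choose $J_k\to\infty$ so fast that $\int_{B_{2k}}|\nabla\eta_{J_k}|^2\dm\to0$, and let $\zeta_k=\xi_k\eta_{J_k}$. These functions have compact support in $\Rcal$, converge to $1$ there, and satisfy
\begin{equation}\label{zeta}
\int\psi^2|\nabla\zeta_k|^2\dm\to0\qquad\text{for all }\psi\in L^2\cap L^\infty .
\end{equation}
Truncation, multiplication by $\zeta_k$ and mollification show that $C_c^\infty(\Rcal)$ is dense in $W^{1,2}(\Rcal)$. Thus $H^{1,2}=W^{1,2}(\Rcal)$, and the unlabelled semigroup is the restriction of the labelled one to $L^2(X,\m)$.

\subsection{A modified resolvent equation}
Assume that $\Ric_N\ge K$ on $\Rcal$, so that also $\Ric_\infty\ge K$. Put $\lambda=2+2|K|$. Most of this section is devoted to the following statement.

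\begin{proposition}\label{resolvent}
For every $f\in C_c^\infty(\Rcal)$, the function $(\lambda-L)^{-1}f$ has bounded gradient.
\end{proposition}

By linearity we assume $|f|\le1$ and $|\nabla f|\le\frac12$. Fix a smooth, concave, nondecreasing function $a$ on $[0,\infty)$ with $a(v)=v$ for $v\le2$ and $a(v)=3$ for $v\ge4$. For $0<\eps<1$ let $a_\eps(v)=(1-\eps)a(v)+\eps v$. Then
\begin{equation}\label{a}
\eps\le a_\eps'(v)\le\frac{a_\eps(v)}v\le1,\qquad a(v)\le a_\eps(v)\le3+\eps v .
\end{equation}
Let $F_\eps(v)=\int_0^va_\eps$, and let $u_\eps$ be the unique minimiser in $W^{1,2}(\Rcal)$ of the coercive, strictly convex functional
\[\int\Big(F_\eps(|\nabla u|)+\frac\lambda2(u-f)^2\Big)\dm .\]
Truncation at $\pm1$ does not increase the functional, so $|u_\eps|\le1$. We write
\[v=|\nabla u_\eps|,\qquad \nu=\nabla u_\eps/v,\qquad Z=a_\eps(v)\nu,\qquad s=\max\{\log v,0\},\]
suppressing the index $\eps$. Here $Z=\nabla u_\eps$ wherever $v\le2$. The Euler--Lagrange equation is
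\begin{equation}\label{EL}
\dv_\m Z=\lambda(u_\eps-f)\qquad\text{on }\Rcal .
\end{equation}
For fixed $\eps$ it is uniformly elliptic with smooth data. Classical interior regularity \cite[Ch.~4]{LU68} gives $u_\eps\in C^\infty(\Rcal)$.

Compare $u_\eps$ with $0$ and use $F_\eps(v)\ge\frac12va_\eps(v)$. This gives, uniformly in $\eps$,
\begin{equation}\label{energy}
\int\big(u_\eps^2+\min\{v,v^2\}+\eps v^2\big)\dm\le C .
\end{equation}
By the Cauchy--Schwarz inequality it follows that
\begin{equation}\label{err}
e_\eps:=\eps v^{3/2}\one_{\{v>1\}}\to0\ \text{ in }L^1(\m),\qquad \eps v\to0\ \text{ in }L^2(\m).
\end{equation}
On $\{v>0\}$ let $\Pi$ be the orthogonal projection onto $\nu^\perp$. The second fundamental form of the level sets is $\II=v^{-1}\Pi(\nabla^2u_\eps)\Pi$. Define
\[G_\eps=\one_{\{v>2\}}\Big(v+a_\eps(v)|\II|^2+v^{-3/2}a_\eps'(v)(\partial_\nu v)^2\Big).\]

\begin{lemma}\label{limits}
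Along a sequence $\eps\to0$, we have $u_\eps\to u$ almost everywhere, $s^2\rightharpoonup q$ in $L^2(\m)$, and
\[v\,\m\rightharpoonup\sigma,\qquad G_\eps\m\rightharpoonup\gamma\]
as Radon measures on $\Rcal$. The limits have the following properties.
\begin{enumerate}
\item[(i)] $q\in L^p(\m)$ for $1\le p<\infty$, and $\sigma$ is finite on bounded sets. If $B$ is a bounded Borel set and $M>0$ satisfies $\m(B)\le M$, then
\begin{equation}\label{jensen}
\int_Bq\dm\le M\log^2\big(e+\sigma(B)/M\big).
\end{equation}
\item[(ii)] Let $\xi,\eta:\R^n\to[0,1]$ be Lipschitz, with $\supp\xi$ compact and $\supp(\xi\eta)\subset\Rcal$. For every $\ell>0$,
\begin{equation}\label{key}
\int\xi^2\eta^2d\gamma\le C\int q|\nabla\xi|^2\dm+C\int\Big(\ell+\frac q\ell\Big)\xi^2|\nabla\eta|^2\dm,
\end{equation}
where $C$ is an absolute constant.
\end{enumerate}
\end{lemma}

\begin{proof}
{\it Step 1. A Bochner inequality.}
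Commuting covariant derivatives gives, on $\{v>0\}$,
\[\dv_\m(\nabla_\nu Z)=\partial_\nu(\dv_\m Z)+\tr(\nabla Z\circ\nabla\nu)+\Ric_\infty(\nu,Z).\]
Put $\A=a_\eps'\,\nu\otimes\nu+(a_\eps/v)\Pi$, so that $0\le\A\le a_\eps/v$. Then $\nabla Z=\A\nabla^2u_\eps$ and $\nabla\nu=v^{-1}\Pi\nabla^2u_\eps$. Therefore $\nabla_\nu Z=\A\nabla v$ and
\[\tr(\nabla Z\circ\nabla\nu)=\frac{a_\eps'}v|\Pi\nabla v|^2+a_\eps|\II|^2.\]
By \eqref{EL}, the other two terms on the right add up to at least $\lambda(v-\frac12)-|K|v$. Our choice of $\lambda$ gives
\begin{equation}\label{bochner}
\dv_\m(\A\nabla v)\ge v+a_\eps|\II|^2\qquad\text{on }\{v\ge1\}.
\end{equation}

{\it Step 2. The test function.}
Define a locally Lipschitz function $h$ by $h(v)=0$ for $v\le1$ and
\[\frac1{h(v)}=\frac1s+\frac\ell{\ell+s}\qquad\text{for }v>1.\]
For $v>1$ we have $h\ge s/(1+s)$ and $vh'/h^2=s^{-2}+\ell(\ell+s)^{-2}$. Hence
\begin{equation}\label{h}
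\frac{h^2}{vh'}\le\min\Big\{s^2,\,2\ell+\frac{2s^2}\ell\Big\},\qquad h'\ge\frac1{v(1+s)^2}\ge\frac{v^{-3/2}}C .
\end{equation}
Multiply \eqref{bochner} by $\zeta^2h(v)$, where $\zeta=\xi\eta$, and integrate by parts. Young's inequality for the form $\A$ yields
\[\int_{\{v>1\}}\zeta^2\Big(h\,(v+a_\eps|\II|^2)+\frac{h'}2\langle\A\nabla v,\nabla v\rangle\Big)\dm
\le2\int_{\{v>1\}}a_\eps\frac{h^2}{vh'}|\nabla\zeta|^2\dm .\]
The left side is at least $C^{-1}\int\zeta^2G_\eps\dm$. On the right, use $a_\eps\le3+\eps v$. Apply the first bound in the minimum in \eqref{h} to the term with $\nabla\xi$, and the second to the term with $\nabla\eta$. Since $\eps vs^2\le Ce_\eps$, we obtain
\begin{equation}\label{keyeps}
\int\zeta^2G_\eps\dm\le C\int\Big(s^2|\nabla\xi|^2+\Big(\ell+\frac{s^2}\ell\Big)\xi^2|\nabla\eta|^2+e_\eps|\nabla\zeta|^2\Big)\dm .
\end{equation}

{\it Step 3. Passing to the limit.}
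By \eqref{energy}, $s^2$ is bounded in $L^p(\m)$ for each $1\le p<\infty$, and $\int_Bv\dm\le\m(B)+C$ for every Borel set $B$. In particular $u_\eps$ is bounded in $W^{1,1}_{\rm loc}(\Rcal)$. By \eqref{keyeps} with $\eta=1$, $G_\eps$ is bounded in $L^1_{\rm loc}(\Rcal)$. This gives the subsequence and the integrability statements. Inequality \eqref{key} follows from \eqref{keyeps} and \eqref{err}.

Finally, $\log^2(e+v)$ is positive, increasing and concave for $v\ge0$. Its tangent line $\alpha_0+\alpha_1v$ at $\sigma(B)/M$ has $\alpha_0,\alpha_1\ge0$ and dominates $s^2$. In the limit, $q\,\m\le\alpha_0\m+\alpha_1\sigma$. Evaluating on $B$ gives \eqref{jensen}.
\end{proof}

From now on $\eps\to0$ along this sequence. We aim to prove $\gamma=0$. The next lemma says that $G_\eps$ controls the derivative of the weight along gradient lines.

\begin{lemma}\label{field}
The vector field $Y=(a_\eps(v)-2)_+\nu$ is locally Lipschitz on $\Rcal$. Almost everywhere, it satisfies $|Y|\le1+\eps v$, $\langle Y,\nabla u_\eps\rangle\ge v-4$ and
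\begin{equation}\label{Y}
\big(|\dv_\m Y|+|\langle Y,\nabla V\rangle|\big)^2\le C(1+e_\eps)G_\eps .
\end{equation}
\end{lemma}

\begin{proof}
The field vanishes on $\{v\le2\}$, and $a_\eps\ge3$ on $\{v\ge4\}$. With \eqref{a}, this proves everything except \eqref{Y}. On $\{v>2\}$, the identity $\dv_g\nu=\tr\II$ and \eqref{EL} give
\begin{align*}
\dv_gY&=a_\eps'\,\partial_\nu v+(a_\eps-2)\tr\II,\\
a_\eps\,\partial_\nu V&=a_\eps'\,\partial_\nu v+a_\eps\tr\II-\lambda(u_\eps-f).
\end{align*}
So the left side of \eqref{Y} is at most $C\big((a_\eps'\partial_\nu v)^2+a_\eps^2|\II|^2+1\big)$ there. Now use $a_\eps'v^{3/2}\le8+e_\eps$ and $a_\eps\le3+e_\eps$.
\end{proof}

\subsection{The estimate at a wall}

\begin{proposition}\label{wall}
For every compact set $Q\subset\R^n\setminus\Scal_2$,
\[\int_{Q\cap\{\di<r\}}q\dm=o(r^2\log^2r)\qquad\text{as }r\to0.\]
\end{proposition}

\begin{proof}
For $\beta>1$, this follows from \eqref{tube} and H\"older's inequality, since $q\in L^p$ for all finite $p$. Let $\beta=1$.

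\medskip
{\it Step 1. Finiteness of $\gamma$ and localisation.}
By \eqref{tube} and \eqref{jensen}, the integral in the statement is $O(r^2\log^2r)$. Thus \eqref{logcut} gives $\int_Qq|\nabla\eta_J|^2\dm=O(J)$. Apply \eqref{key} with $\eta=\eta_J$ and $\ell=J$, and let $J\to\infty$. We find that $\gamma$ is finite on compact subsets of $\R^n\setminus\Scal_2$. Recall that $\gamma(\Scal)=0$ by definition.

By compactness it suffices to work on one side of the wall near a point of $\Scal\setminus\Scal_2$. Take orthonormal coordinates $(y,\rho)\in\R^{n-1}\times(0,\infty)$ centred there, with $\rho=\di$. Write $B(y,r)$ for balls in $\R^{n-1}$, and put
\[T(y,r)=B(y,r)\times(0,r),\qquad d\mu=\rho\,dy\,d\rho .\]
Fix $r_0<1$ small. On $T(0,4r_0)$ the measure $\gamma$ is finite, $\m$ is comparable to $\mu$, and
\begin{equation}\label{wrho}
C_1^{-1}\rho\le w\le C_1\rho
\end{equation}
for some $C_1\ge1$. For $|y|<3r_0$ and $r<r_0$, define
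\[E(y,r)=e+\frac{\sigma(T(y,r))}{r^{n+1}},\qquad \Theta(y,r)=\frac{\gamma(T(y,r))}{r^{n-1}} .\]
The constants $C$ below are independent of $y$, of $r$, and of the parameter $\theta$ introduced in Step~3.

\medskip
{\it Step 2. The oscillation of $u$.}
Let $\bar u$ be the $\mu$-mean of $u$ on $T=T(y,r)$. We claim that
\begin{equation}\label{osc}
|u-\bar u|\le CrE(y,r)\qquad\text{a.e. on }T(y,r/2).
\end{equation}
For compact convex $T'\subset T$, integration along segments gives
\[\iint_{T'\times T'}|u_\eps(x)-u_\eps(x')|\,d\mu(x)\,d\mu(x')\le Cr\mu(T')\int_{T'}v\dm .\]
Indeed, for $\tau\in[\frac12,1]$ the map $x'\mapsto x_\tau=(1-\tau)x+\tau x'$ has Jacobian at least $2^{-n}$, and $\rho(x')\le2\rho(x_\tau)$. The case $\tau\le\frac12$ is symmetric. Letting $\eps\to0$ and then $T'\uparrow T$, we get
\begin{equation}\label{poincare}
\int_T|u-\bar u|\,d\mu\le Cr\,\sigma(T).
\end{equation}

Next let $\zeta\ge0$ be Lipschitz with compact support in $T$, and let $k\in\R$. Test \eqref{EL} with $\psi=\zeta(u_\eps-k)_+$. Since $va_\eps(v)\ge v-1$,
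\[\int|\nabla\psi|\dm\le\int(u_\eps-k)_+\big((4+\eps v)|\nabla\zeta|+2\lambda\zeta\big)\dm+\int_{\{u_\eps>k\}}\zeta\dm .\]
The Sobolev inequality in $\R^{n-1}\times\R^2$, applied to functions that are radial in the second factor, reads $\|\psi\|_{L^{(n+1)/n}(\mu)}\le C\int|\nabla\psi|\,d\mu$. Letting $\eps\to0$, we obtain
\begin{equation}\label{DG}
\|\zeta(u-k)_+\|_{L^{(n+1)/n}(\mu)}\le C\int(u-k)_+(|\nabla\zeta|+\zeta)\,d\mu+C\int_{\{u\ge k\}}\zeta\,d\mu .
\end{equation}
The cut-offs $\omega_\tau=\min\{1,(\rho/\tau-1)_+\}$ satisfy $\int_T|\nabla\omega_\tau|\,d\mu=O(\tau)$, and $u$ is bounded. So \eqref{DG} also holds for $\zeta$ that do not vanish on $\{\rho=0\}$.

By scaling, \eqref{DG} holds on $T(0,1)$ for $U(x)=(u((y,0)+rx)-\bar u)/r$, with a constant independent of $r$. We apply De Giorgi's iteration. For $k\ge1$ put
\[k_i=k(1-2^{-i}),\quad T_i=T(0,\tfrac12+2^{-i-1}),\quad b_i=\frac1k\int_{T_i}(U-k_i)_+\,d\mu .\]
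Then $\mu(T_i\cap\{U\ge k_{i+1}\})\le2^{i+1}b_i$. H\"older's inequality and \eqref{DG} give $b_{i+1}\le C4^ib_i^{1+1/(n+1)}$. Hence $b_i\to0$ if $b_0$ is below a fixed constant, which holds for $k=C(1+\int_{T_0}|U|\,d\mu)$. For this $k$ we have $U\le k$ a.e.\ on $T(0,\frac12)$. The same argument applies to $-U$. Together with \eqref{poincare}, this proves \eqref{osc}.

\medskip
{\it Step 3. Cutting off with the weight.}
Let $0<\theta<1/(16C_1^2)$. We claim that
\begin{equation}\label{layer}
\sigma\big(B(y,r/8)\times(0,\theta r)\big)\le Cr^{n+1}E(y,r)\big(\theta^2+\theta\,\Theta(y,r)^{1/2}\big).
\end{equation}
Let $\zeta_0:\R^{n-1}\to[0,1]$ equal $1$ on $B(y,r/8)$, be supported in $B(y,r/4)$, and be $C/r$-Lipschitz. On $T(y,r)$ define
\[\chi=\min\Big\{1,\Big(2-\frac w{C_1\theta r}\Big)_+\Big\},\qquad \zeta=\zeta_0\,\omega_\tau\,\chi .\]
By \eqref{wrho}, $\chi=1$ for $\rho\le\theta r$ and $\chi=0$ for $\rho\ge2C_1^2\theta r$. So $\Sigma=\supp\zeta$ is a compact subset of $T(y,r/2)$, and $\m(\Sigma)\le C\theta^2r^{n+1}$. Since $\nabla w=-w\nabla V$,
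\[|\langle Y,\nabla\chi\rangle|\le2|\langle Y,\nabla V\rangle| .\]
This bound contains no factor $1/(\theta r)$. Lemma~\ref{field} and integration by parts give
\begin{align*}
\int\zeta(v-4)\dm&\le-\int(u_\eps-\bar u)\dv_\m(\zeta Y)\dm\\
&\le C\Big(\int_\Sigma G_\eps\dm\Big)^{1/2}\Big(\int_\Sigma|u_\eps-\bar u|^2(1+e_\eps)\dm\Big)^{1/2}\\
&\quad+\int_\Sigma|u_\eps-\bar u|(1+\eps v)|\nabla(\zeta_0\omega_\tau)|\dm .
\end{align*}
Let $\eps\to0$. We have $\limsup\int_\Sigma G_\eps\dm\le\gamma(\Sigma)$, and $u_\eps\to u$ boundedly. By \eqref{err} and \eqref{osc},
\[\int\zeta\,d\sigma\le4\m(\Sigma)+CrE(y,r)\Big(\gamma(T(y,r))^{1/2}\m(\Sigma)^{1/2}+\frac{\m(\Sigma)}r+O(\tau)\Big).\]
Insert the bound for $\m(\Sigma)$ and let $\tau\to0$. This proves \eqref{layer}.

\medskip
{\it Step 4. Iteration.}
Let $|y|<2r_0$. By Fubini's theorem and \eqref{layer}, the mean of $E(\cdot,\theta r)$ over $B(y,r/16)$ is at most
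\[e+\frac C{\theta^2r^{n+1}}\,\sigma\big(B(y,r/8)\times(0,\theta r)\big)\le CE(y,r)\big(1+\theta^{-1}\Theta(y,r)^{1/2}\big).\]
By Jensen's inequality, the mean of $\log E(\cdot,\theta r)$ over this ball is at most
\[\log E(y,r)+C+\theta^{-1}\Theta(y,r)^{1/2}.\]
Integrate over $|y|<r_0+r$, and put $\Lambda(r)=\int_{|y|<r_0+r}\log E(y,r)\,dy$. Since $\log E\ge0$ and $\theta r+r/16<r$, the integrated means dominate $\Lambda(\theta r)$. The Cauchy--Schwarz inequality and Fubini's theorem then give
\[\Lambda(\theta r)\le\Lambda(r)+C+C\theta^{-1}\gamma\big(B(0,3r_0)\times(0,r)\big)^{1/2}.\]
For fixed $\theta$, the last term tends to $0$ with $r$, by Step~1. Also, $\Lambda$ is bounded on compact subintervals of $(0,r_0)$. Iterating, we obtain
\[\limsup_{r\to0}\frac{\Lambda(r)}{\log(1/r)}\le\frac C{\log(1/\theta)} .\]
As $C$ does not depend on $\theta$, we conclude that $\Lambda(r)=o(\log(1/r))$.

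Finally, \eqref{jensen} gives $\int_{T(y,r)}q\dm\le Cr^{n+1}\log^2E(y,r)$. Since $\sigma$ is finite on bounded sets, $\log E(y,r)\le C\log(1/r)$ for small $r$. Therefore
\[\int_{B(0,r_0)\times(0,r)}q\dm\le\frac C{r^{n-1}}\int_{|y|<r_0+r}\int_{T(y,r)}q\dm\,dy\le Cr^2\log(1/r)\,\Lambda(r),\]
which is $o(r^2\log^2r)$.
\end{proof}

\subsection{The proof of \texorpdfstring{$\BE(K,N)$}{BE(K,N)}}

\begin{proof}[Proof of Proposition~\ref{resolvent}]
Let $\xi:\R^n\to[0,1]$ be Lipschitz with compact support $Q\subset\R^n\setminus\Scal_2$. Proposition~\ref{wall} and \eqref{logcut} give $\int_Qq|\nabla\eta_J|^2\dm=o(J)$. In \eqref{key}, take $\eta=\eta_J$ and $\ell=\tau J$. Letting $J\to\infty$ and then $\tau\to0$, we get
\[\int\xi^2d\gamma\le C\int q|\nabla\xi|^2\dm .\]
Choose $\xi=\xi_R\min\{1,(\di_2/r-1)_+\}$. By \eqref{tube}, the right side is at most
\[CR^{-2}\|q\|_{L^1}+C_R\,r^{-2}r^{9/4}\|q\|_{L^4}.\]
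Letting $r\to0$ and then $R\to\infty$ gives $\gamma=0$.

It follows that $v\one_{\{v>2\}}\to0$ in $L^1_{\rm loc}(\Rcal)$. Hence $\nabla u$ is the distributional limit both of $Z$ and of $\one_{\{v\le2\}}\nabla u_\eps$. The first limit and \eqref{EL} give $Lu=\lambda(u-f)$ on $\Rcal$. The second limit and \eqref{energy} give $|\nabla u|\le2$ and $u\in W^{1,2}(\Rcal)$. Since $C_c^\infty(\Rcal)$ is dense in this space, $u=\lambda(\lambda-L)^{-1}f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main} for $\beta\ge1$]
{\it Step 1. The weak Bochner inequality.}
Assume $\Ric_N\ge K$. Let $u=(\lambda-L)^{-1}f$ with $f\in C_c^\infty(\Rcal)$. Then $u$ is smooth on $\Rcal$, and $U=|\nabla u|^2\in L^1\cap L^\infty$ by Proposition~\ref{resolvent}. The pointwise Bochner inequality reads
\[\tfrac12LU\ge\mathcal B(u):=\langle\nabla u,\nabla Lu\rangle+K|\nabla u|^2+\tfrac1N(Lu)^2\qquad\text{on }\Rcal,\]
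and $\mathcal B(u)\in L^1$. Testing with $\zeta_k^2U$ gives
\[\int\zeta_k^2|\nabla U|^2\dm\le4\int U|\mathcal B(u)|\dm+4\int U^2|\nabla\zeta_k|^2\dm .\]
So $U\in W^{1,2}(\Rcal)$ by \eqref{zeta}. Now let $\psi\ge0$ belong to the domain $\mathcal D(L)$, with $\psi$ and $L\psi$ bounded. Testing with $\zeta_k\psi$ and using \eqref{zeta} again, we get
\begin{equation}\label{wB}
\frac12\int|\nabla u|^2L\psi\dm\ge\int\mathcal B(u)\psi\dm .
\end{equation}
This extends to every $u\in\mathcal D(L)$ with $Lu\in H^{1,2}$. Indeed, approximate $(\lambda-L)u$ in $H^{1,2}$ by $f_k\in C_c^\infty(\Rcal)$. Then $u_k=(\lambda-L)^{-1}f_k\to u$ and $Lu_k\to Lu$ in $H^{1,2}$.

\medskip
{\it Step 2. The gradient estimate.}
Let $u\in H^{1,2}$ and $0\le\psi\in C_c^\infty(\Rcal)$. The function $\Psi(\tau)=\int|\nabla T_{t-\tau}u|^2\,T_\tau\psi\dm$ is continuous on $[0,t]$ and $C^1$ on $(0,t)$. By \eqref{wB} and Jensen's inequality for $T_\tau$,
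\[\Psi'(\tau)-2K\Psi(\tau)\ge\frac2N\int(LT_{t-\tau}u)^2\,T_\tau\psi\dm\ge\frac2N\int(LT_tu)^2\psi\dm .\]
Multiplying by $e^{-2K\tau}$ and integrating proves $\BE(K,N)$. Restriction to $X$ gives the unlabelled statement.

\medskip
{\it Step 3. The converse.}
Take $u\in C_c^\infty(\Rcal)$, integrate $\BE(K,N)$ against $0\le\psi\in C_c^\infty(\Rcal)$, and differentiate at $t=0$. This gives $\frac12L|\nabla u|^2\ge\mathcal B(u)$ on $\Rcal$. The validity of this pointwise inequality for all such $u$ is equivalent to $\Ric_N\ge K$ \cite[App.~C]{BGL14}.
\end{proof}

\begin{remark}\label{rcd}
Let $\beta\ge1$ and $\Ric_N\ge K$. The completion of $(X,g)$ is a length space bi-Lipschitz to $\overline X$, and $\m$ has full support and polynomial volume growth. Its metric Sobolev space contains $C_c^\infty(X)$ and is contained in $W^{1,2}(X)$, with the same gradient norm by locality. So it equals $W^{1,2}(X)$. A Sobolev function with $|\nabla u|\le1$ has a $1$-Lipschitz representative for the length distance. For such spaces \eqref{wB} implies $\RCD^*(K,N)$, by \cite{EKS15} for $N<\infty$ and by \cite{AGS15} for $N=\infty$.
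\end{remark}

\begin{remark}\label{lip}
Near $\Scal$, the proof used only \eqref{tube} and, away from $\Scal_2$, bi-Lipschitz half-space charts in which $\rho$ is comparable to $\di$ and $w$ to $\rho^\beta$. It therefore applies to a bounded Lipschitz domain $\Omega\subset\R^n$, with $\Rcal=\Omega$, $\Scal=\partial\Omega$ and $\Scal_2=\emptyset$. Suppose that $g$ and $w$ are smooth in $\Omega$ and uniformly equivalent to $g_0$ and $\operatorname{dist}(\cdot,\partial\Omega)^\beta$, where $\beta\ge1$. Then $\Ric_N\ge K$ in $\Omega$ implies $\BE(K,N)$ for the Neumann semigroup and $\RCD^*(K,N)$ for the completion.
\end{remark}

\section{\texorpdfstring{$\BE(K,\infty)$ fails for labelled particles when $\beta<1$}{BE fails for labelled particles when beta is less than 1}}

No explicit harmonic function is available on a rough Dyson space. We use instead that a function with bounded gradient carries no flux through a wall.

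\begin{proof}[Proof of Theorem~\ref{main} for $0<\beta<1$]
Suppose that $\BE(K,\infty)$ holds, and fix $\lambda>|K|$.

\medskip
{\it Step 1. The resolvent preserves a chamber.}
Let $f\in C_c^\infty(X)$. Since $|\nabla T_tf|\le e^{-Kt}\|\nabla f\|_\infty$, the function $u=(\lambda-L)^{-1}f$ has bounded gradient. Put $X'=\Rcal\setminus X$. For $\psi\in C_c^\infty(\R^n)$, test the equation for $u$ with $\psi\one_{X'}\min\{1,(\di/r-1)_+\}$. By \eqref{tube}, the term containing the gradient of the cut-off is $O(r^\beta)$. Letting $r\to0$ gives
\[\int_{X'}\big(\langle\nabla u,\nabla\psi\rangle+\lambda u\psi\big)\dm=0 .\]
By density we may take $\psi=u$. Thus $u=0$ on $X'$.

\medskip
{\it Step 2. The Sobolev space does not split.}
By Step~1, the bounded self-adjoint operator $(\lambda-L)^{-1}$ preserves $L^2(X,\m)$. So it commutes with multiplication by $\one_X$, and so does its square root, whose range is $H^{1,2}$. Hence $\one_X\psi\in H^{1,2}$ for all $\psi\in C_c^\infty(\R^n)$.

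Let $B$ be a small ball centred on $\partial X\setminus\Scal_2$. Since $\beta<1$, the function $P^{-\beta}$ is integrable on $B$. By the Cauchy--Schwarz inequality, restriction maps $H^{1,2}$ into the unweighted space $W^{1,1}(B)$. Taking $\psi=1$ on $B$ gives $\one_X\in W^{1,1}(B)$, which is false.
\end{proof}

\section{\texorpdfstring{$\BE(K,\infty)$ fails for the metrics $g_\delta$}{BE fails for the warped metrics}}

\begin{proof}[Proof of Theorem~\ref{example}]
Here $V=\phi-\beta\log P$, and
\[L=L_0+e^{-2\phi}\partial_c^2,\qquad L_0=P^{-\beta}\dv_z(P^\beta\nabla_z\,\cdot\,).\]
Since $\delta\le\frac14$, the function $e^{-2\phi}$ belongs to $L^2(B_R,\m)$ for every $R$. In particular $C_c^\infty(\R^n)\subset W^{1,2}(\Rcal)$, and both semigroups are defined. For $\beta<1$, the stated bounds and continuity of $g_\delta$ are immediate. For $\beta=1$, the functions $\eta_J$ depend only on $z$, so their gradients are the Euclidean ones. Hence $\xi_R(1-\eta_J)\to0$ in the Sobolev norm for each $R$, and $\Scal$ has zero capacity.

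\medskip
{\it Step 1. The Ricci tensor.}
The warped product formulas show that $\Ric_N$ has no mixed components. On the unit vector $e^{-\phi}\partial_c$ it equals
\[-\Delta_z\phi-|\nabla_z\phi|^2+\langle\nabla_z\phi,\nabla_zV\rangle=-L_0\phi .\]
In the $z$-directions it equals
\begin{equation}\label{horizontal}
-\beta\nabla_z^2\log P-d\phi\otimes d\phi-\frac{dV\otimes dV}{N-n}.
\end{equation}
We have $P^\beta\nabla_z\phi=k(P)\nabla_zP$, where
\[k(P)=\frac{\delta(1-\beta)}{(1+P^{1-\beta})^2}\quad(\beta<1),\qquad k(P)=\delta\quad(\beta=1).\]
The Vandermonde polynomial is harmonic and $k'\le0$. Hence
\[-L_0\phi=-P^{-\beta}k'(P)|\nabla_zP|^2\ge0 .\]

Next, $d\phi=\kappa\,d\log P$, where $\kappa=P^{1-\beta}k(P)\in[0,\delta]$. As in \cite{ST25}, the Cauchy--Schwarz inequality gives $-\nabla_z^2\log P\ge D^{-1}\,d\log P\otimes d\log P$. For $N=N_\beta$, the tensor \eqref{horizontal} is therefore at least $d\log P\otimes d\log P$ multiplied by
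\[\frac\beta D-\kappa^2-\frac{(\beta-\kappa)^2}{\beta D}=\frac\kappa{\beta D}\big(2\beta-(1+\beta D)\kappa\big)\ge0 .\]
Thus $\Ric_{N_\beta}\ge0$.

\medskip
{\it Step 2. Functions in the domain of the generator.}
We treat both semigroups together, integrating over $\Rcal$ or over $X$ as appropriate. Choose a point of $\partial X\setminus\Scal_2$ with $c=0$. Take orthonormal coordinates $(z',\rho,c)$ centred there, where $\rho$ is the signed distance to the wall. The variable $z'$ is absent if $n=2$. In a small cube $O$ around the point, $P=|\rho|P_1$ with $P_1$ smooth and positive on $\overline O$.

Suppose $u\in C_c^\infty(O)$ and $\partial_\rho u=0$ near $\{\rho=0\}$. Then $L_0u$ is bounded, so $Lu$ and $|\nabla u|^2$ belong to $L^2(\m)$. Moreover $u\in\mathcal D(L)$. To see this, integrate by parts against a Sobolev function multiplied by a cut-off in $\rho$ that vanishes near $0$. If the cut-off varies only where $\partial_\rho u=0$, its gradient is orthogonal to $\nabla u$. So no error term arises when it is removed.

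Fix such a function $u$ with $u=c$ on a smaller cube $O'$ around the origin. On $O'$ we have $Lu=0$ and $|\nabla u|^2=e^{-2\phi}$. Let $\omega\in C_c^\infty(\R)$ be even, nonincreasing on $[0,\infty)$ and equal to $1$ near $0$. Let $\zeta(z',c)\ge0$ be smooth and nonzero, with small compact support. For small $r$, the function
\[\psi_r=\zeta(z',c)\,\omega(\rho/r)\]
is nonnegative, is supported in $O'$, and belongs to $\mathcal D(L)$.

\medskip
{\it Step 3. A consequence of $\BE(K,\infty)$.}
Suppose that $\BE(K,\infty)$ holds. For fixed $r$ and $t\to0$,
\begin{align*}
\int\psi_r|\nabla T_tu|^2\dm&\le e^{-2Kt}\int|\nabla u|^2\,T_t\psi_r\dm\\
&=\int\psi_r|\nabla u|^2\dm+t\int e^{-2\phi}(L\psi_r-2K\psi_r)\dm+o(t).
\end{align*}
On the other hand, convexity of the square and integration by parts in $c$ give
\begin{align*}
\int\psi_r\big(|\nabla T_tu|^2-|\nabla u|^2\big)\dm&\ge2\int\psi_re^{-2\phi}\,\partial_c(T_tu-u)\dm\\
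&=-2\int e^{-2\phi}(\partial_c\psi_r)(T_tu-u)\dm .
\end{align*}
The last integral is $o(t)$, because $(T_tu-u)/t\to Lu$ in $L^2(\m)$ and $Lu=0$ on $O'$. Hence
\begin{equation}\label{contra}
\int e^{-2\phi}(L\psi_r-2K\psi_r)\dm\ge0 .
\end{equation}

{\it Step 4. Failure of \eqref{contra}.}
The term $e^{-2\phi}\partial_c^2\psi_r$ of $L\psi_r$ contributes zero after integration in $c$. The terms with $z'$-derivatives, and $2K\psi_r$, are uniformly bounded and supported in $\{|\rho|\le Cr\}$. They contribute $o(1)$ as $r\to0$. The remaining term is
\[\int e^{-2\phi}\,\partial_\rho(P^\beta\partial_\rho\psi_r)\,dx=2\int e^{-2\phi}k(P)\,\partial_\rho P\,\partial_\rho\psi_r\,dx .\]
Near the wall, $e^{-2\phi}k(P)\operatorname{sgn}(\rho)\,\partial_\rho P\ge c_0$ for some $c_0>0$, while $\operatorname{sgn}(\rho)\,\partial_\rho\psi_r\le0$. So this term is at most $-2c_0\int|\partial_\rho\psi_r|\,dx$, a negative number independent of $r$. This contradicts \eqref{contra} for small $r$.
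\end{proof}

\begin{remark}
At $\beta=1$, Theorem~\ref{main} allows every bounded distortion of the metric, and Theorem~\ref{example} rules out a general extension to any power distortion. We do not determine the critical rate between the two.
\end{remark}

\begin{thebibliography}{BDM69}

\bibitem[AGS15]{AGS15} L.~Ambrosio, N.~Gigli and G.~Savar\'e. Bakry--\'Emery curvature-dimension condition and Riemannian Ricci curvature bounds. \emph{Ann. Probab.} 43 (2015).

\bibitem[AnSz26]{AnSz26} G.~Antonelli and G.~Sz\'ekelyhidi. Removability of non-isolated singularities for Einstein metrics and RCD spaces. arXiv:2609.01464.

\bibitem[AsSu26]{AsSu26} T.~Assiotis and K.~Suzuki. Collision and non-collision for diffusions on configuration space. arXiv:2607.22333.

\bibitem[B\'E85]{BE85} D.~Bakry and M.~\'Emery. Diffusions hypercontractives. \emph{S\'eminaire de Probabilit\'es XIX}, Lecture Notes in Math. 1123, Springer, 1985.

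\bibitem[BGL14]{BGL14} D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem[BDM69]{BDM69} E.~Bombieri, E.~De~Giorgi and M.~Miranda. Una maggiorazione a priori relativa alle ipersuperfici minimali non parametriche. \emph{Arch. Rational Mech. Anal.} 32 (1969).

\bibitem[EKS15]{EKS15} M.~Erbar, K.~Kuwada and K.-T.~Sturm. On the equivalence of the entropic curvature-dimension condition and Bochner's inequality on metric measure spaces. \emph{Invent. Math.} 201 (2015).

\bibitem[FS80]{FS80} D.~Fischer-Colbrie and R.~Schoen. The structure of complete stable minimal surfaces in 3-manifolds of non-negative scalar curvature. \emph{Comm. Pure Appl. Math.} 33 (1980).

\bibitem[GSS26]{GSS26} B.~Guo, J.~Song and J.~Sturm. Ricci entropy, RCD structures and K\"ahler spaces. arXiv:2609.28986.

\bibitem[Hon18]{Hon18} S.~Honda. Bakry--\'Emery conditions on almost smooth metric measure spaces. \emph{Anal. Geom. Metr. Spaces} 6 (2018).

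\bibitem[HS25]{HS25} S.~Honda and S.~Sun. From almost smooth spaces to RCD spaces. Preprint, 2025.

\bibitem[LU68]{LU68} O.~A.~Ladyzhenskaya and N.~N.~Ural'tseva. \emph{Linear and Quasilinear Elliptic Equations}. Academic Press, 1968.

\bibitem[Shi52]{Shi52} M.~Shiffman. On the existence of subsonic flows of a compressible fluid. \emph{J. Rational Mech. Anal.} 1 (1952).

\bibitem[Suz23]{Suz23} K.~Suzuki. Curvature bound of Dyson Brownian motion. arXiv preprint, 2023.

\bibitem[ST25]{ST25} K.~Suzuki and K.~Tashiro. A phase transition in the Bakry--\'Emery gradient estimate for Dyson Brownian motion. arXiv preprint, June 2025.

\bibitem[Tem71]{Tem71} R.~Temam. Solutions g\'en\'eralis\'ees de certaines \'equations du type hypersurfaces minima. \emph{Arch. Rational Mech. Anal.} 44 (1971).

\bibitem[TTV24]{TTV24} S.~Terracini, G.~Tortone and S.~Vita. Higher order boundary Harnack principle via degenerate equations. \emph{Arch. Ration. Mech. Anal.} 248 (2024).

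\bibitem[Wan14]{Wan14} F.-Y.~Wang. \emph{Analysis for Diffusion Processes on Riemannian Manifolds}. World Scientific, 2014.

\end{thebibliography}
\end{document}
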